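# Buffered Aloha with *K*-Exponential Backoff: Mean Delay Linear in the Network Size Is Achievable If and Only If the Input Rate Is Below 1/2

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the least mean delay of an $n$-node buffered Aloha network with *K*-Exponential Backoff, over all retransmission factors $q$ and cutoff phases $K$. The nodes have independent Bernoulli arrivals of equal rate and transmit fresh packets immediately. The aggregate input rate $\hat\lambda\in(0,1)$ is fixed, $n$ tends to infinity, and $q$ and $K$ may depend on both. No independence among the queues is assumed.

We prove that mean delay $O(n)$ is achievable if and only if $\hat\lambda<1/2$. The limit $e^{-1}$ obtained by Lee and Dai therefore rises to $1/2$ at linear delay, and no choice of $q$ and $K$ raises it further. Below $1/2$, linear delay is achieved by Geometric Retransmission ($K=1$). This is nearly optimal, since at every positive input rate every choice of $q$ and $K$ has mean delay at least $n^{1-O(1/\ln\ln n)}$. If $q$ is held fixed, as in truncated binary exponential backoff, the mean delay is superlinear at every positive input rate and for every cutoff phase.

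## I. INTRODUCTION

Nodes that share a collision channel and hear only their own acknowledgments must resolve contention by transmitting less often after a failure. With *K*-Exponential Backoff [1], a head-of-line (HOL) packet that has collided $i$ times is sent with probability $q^{\min(i,K)}$. This paper asks what the best choice of $q$ and $K$ can achieve.

Lee and Dai [1], [2] analyzed the protocol by treating the queues as independent, with a common probability of success. In their model the throughput is at most $e^{-1}$. At the desired stable point $p_L$, Geometric Retransmission has mean delay of order $n$, whereas a fixed factor $q>\sqrt{1-p_L}$ gives a delay bounded uniformly in $n$ and $K$. Convergence to $p_L$ is guaranteed only in their absolute-stable region, which for $K\ge2$ requires the input rate to vanish as $n$ grows. Two questions remain: whether $e^{-1}$ is the true limit, and whether some pair $(q,K)$ keeps the delay small at a fixed input rate.

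Rigorous work has concentrated on the untruncated protocol. With infinitely many nodes, Aldous [3] proved that binary exponential backoff is unstable at every positive rate, and Goldberg and Lapinskas [4], [5] extended this to all backoff protocols. With $n$ buffered nodes, binary exponential backoff is stable at rates that decrease with $n$ [6], [7]. Håstad, Leighton and Rogoff [8] showed that it is unstable for large $n$ at rates above $1/2$, and that superlinear polynomial backoff is stable at every rate below 1. Raghavan and Upfal [9] proved that long delays are unavoidable in a class of protocols containing backoff, provided that the input rate is large enough. They also gave a protocol outside that class with logarithmic delay at a constant rate.

Another line of work shows that a successful node can capture the channel. For saturated nodes with two backoff states, Ma, Misra and Rubenstein [10] obtained throughput at least $1/2$ for any population. An approximate analysis by Farhadi and Ashtiani [11] indicates saturation throughput close to 1 when $K=2$. Capture under untruncated backoff is studied in [12] and [13]. These results do not determine the delay paid for capture.

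We work with the exact Markov chain and bound its mean delay $D$ uniformly over $q$ and $K$. Table I collects the results. The main conclusion, Theorem 5, is that $1/2$ is the exact throughput limit of the whole family at linear delay. We know of no earlier near-linear lower bound that covers all $q$ and $K$ at every positive input rate.

Table I. Mean Delay for Fixed $\hat\lambda\in(0,1)$ as $n\to\infty$

| Backoff parameters | Input rate | Mean delay | Theorem |
| --- | --- | --- | --- |
| $K=1$, $q=c/n$, $c=c(\hat\lambda)$ small | $\hat\lambda<1/2$ | $D=O(n)$ | 1 |
| $q$ fixed, any $K$ | any | $D/n\to\infty$ | 2 |
| $K$ bounded, any $q$ | any | $D=\Omega(n)$ | 3 |
| any $q$, any $K$ | any | $D\ge n^{1-O(1/\ln\ln n)}$ | 5 |
| any $q$, any $K$ | $\hat\lambda\ge1/2$ | $D\ge\frac15 n\ln\ln\ln n$ | 5 |

Theorems 2 and 5 take effect only for extremely large $n$, so they do not conflict with the small delays simulated in [2].

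Section II sets up the model. Section III proves the upper bound. Sections IV and V give lower bounds for large and small $q$, and Section VI combines them. Section VII concludes.

The following notation is used throughout:

- $\lambda=\hat\lambda/n$: input rate per node
- $Q_v$: queue length of node $v$, with $Q=\sum_vQ_v$
- $Z$: number of idle nodes
- $\sigma$: indicator of a success in the current slot, and $\sigma_v$ the same for node $v$
- $\rho$: offered load, the steady-state probability that $Q_v>0$
- $D$: steady-state mean delay

## II. PRELIMINARY ANALYSIS

### A. The Markov Chain

Let $n\ge2$, $0<\hat\lambda<1$, $0<q<1$ and $1\le K\le\infty$. In each slot, every node first receives a packet with probability $\lambda$. A nonempty node $v$ whose HOL packet is in phase $i$ then transmits if $U_{v,t}\le q^i$, where $U_{v,t}$ is uniform on $[0,1]$. All arrivals and uniform variables are independent. A lone transmission succeeds. In a collision, each packet involved moves from phase $i$ to phase $\min(i+1,K)$. A new HOL packet is in phase 0.

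The state consists of the queue lengths and phases at the beginning of a slot. A node is

- *idle* if its queue is empty;
- a *holder* if it is nonempty and in phase 0;
- *backlogged* if it is in a phase $i\ge1$.

Given the state, these nodes transmit independently, with probability $a_v=\lambda$, $1$ and $q^i$, respectively. A holder must have succeeded in the previous slot, so there is at most one. A success leaves the states of all other nodes unchanged, apart from arrivals at backlogged nodes.

Let $F$ indicate that there is no holder. Let $G$ be the sum of $a_v$ over the non-holders, and $H$ the sum over all nodes. We write $\mathrm E_x$ for expectation given the state, and $\Delta Y$ for the change of $Y$ in one slot. Then

$$\mathrm E_x\sigma\le\sum_va_ve^{-(H-a_v)}\le He^{1-H}\le2e^{-H/2}.\tag{1}$$

Every state leads to the empty state, so the chain is irreducible on the states reachable from it. The network is *stable* if this chain is positive recurrent. Its steady state is then unique and symmetric in the nodes. The delay $W$ of a packet is its departure slot minus its arrival slot. We put $D=\mathrm EW$, and $D=\infty$ if the network is not stable.

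In steady state, a function of the state with integrable increment has mean increment zero. Applied to $Q$, this gives

$$\mathrm E\sigma=\hat\lambda,\qquad\text{and hence}\qquad\Pr\{F=1\}\ge1-\hat\lambda.\tag{2}$$

### B. Steady-State Properties

The first lemma is an instance of the distributional form of Little's law [14].

**Lemma 1.** *In a stable network, $\mathrm EQ=\hat\lambda D$, and*

$$D\ge\frac{n\rho}{\hat\lambda},\qquad D\ge\frac n2\ln\frac1{1-\rho}.$$

Proof: Counting earlier arrivals that are still present gives $\mathrm EQ_v=\sum_{s\ge1}\lambda\Pr\{W\ge s\}=\lambda D$. Since $\mathrm EQ_v\ge\rho$, the first bound follows.

Later arrivals at the same node affect no transmission while a packet is present, so they are independent of its delay. A node is idle exactly when its most recent packet has left. By Jensen's inequality and $\lambda\le1/n\le1/2$,

$$1-\rho=\sum_{s\ge1}\lambda(1-\lambda)^{s-1}\Pr\{W\le s-1\}=\mathrm E(1-\lambda)^W\ge(1-\lambda)^D\ge e^{-2D/n}.\quad\square$$

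The next lemma shows that a quiet channel is paid for in delay.

**Lemma 2.** *In a stable network, $\Pr\{G\le g\}\le64gD/n$ for $0<g<\hat\lambda/4$.*

Proof: If $G\le g$, at least $(n-1)/2$ non-holders have $a_v\le2g/(n-1)<\lambda$. These nodes are backlogged. Let $m=\lfloor(n-1)/(4g)\rfloor$. Each of them stays silent for the next $m$ slots with probability at least $1/2$, independently of its arrivals. Its expected queue length after these slots is therefore at least $(1+\lambda m)/2\ge\lambda(n-1)/(8g)$. By stationarity,

$$\hat\lambda D=\mathrm EQ\ge\Pr\{G\le g\}\frac{\lambda(n-1)^2}{16g}\ge\Pr\{G\le g\}\frac{\hat\lambda n}{64g}.\quad\square$$

For $K<\infty$, consider the saturated network, in which every node always has a packet. Its phases form a finite chain, and every state leads to the one with all nodes in phase $K$. It thus has a unique, symmetric steady state. Denote its throughput by $\theta$.

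**Lemma 3.** *Let $K<\infty$. If $\hat\lambda>\theta$, the network is transient. In particular, a stable network has $nq^K\le2\ln(2/\hat\lambda)$.*

Proof: In the saturated network, arrivals minus successes at each node grow almost surely at rate $\lambda-\theta/n>0$, and so are bounded below. Start the real network with $M$ packets at every node and all nodes in phase $K$, a reachable state for $M\ge K$. It agrees with the saturated network until a queue empties. For large $M$, with positive probability this never happens, which proves transience. Finally, $H\ge nq^K$ in saturation, so $\theta\le2e^{-nq^K/2}$ by (1). □

## III. LINEAR DELAY OF GEOMETRIC RETRANSMISSION

Let $K=1$. For $0\le z\le n-1$, define

$$s_z=(1-\lambda)^z(1-q)^{n-1-z},\qquad\beta_z=\frac{s_z}{1-s_z}.$$

A holder facing $z$ idle nodes succeeds with probability $s_z$. If its queue never ran out, it would deliver $\beta_z$ more packets on average before colliding.

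In saturation, a holder appears with probability $nqs_0$ and persists with probability $s_0$. Therefore, as in [10],

$$\theta=\frac{nq\beta_0}{1+nq\beta_0}.\tag{3}$$

If $q=c/n$ with $c$ fixed, then $\theta\to c/(e^c-1+c)$ as $n\to\infty$. This limit tends to $1/2$ as $c\to0$.

Input rates near $1/2$ thus force $q<\lambda$. An idle node then interferes more than a backlogged one, so saturation is not an obvious worst case. We handle this with a potential modeled on Rosenthal's potential for congestion games [15].

**Theorem 1.** *Let $K=1$. If $\hat\lambda<\theta$, the network is stable and $D<\infty$. If $q=c/n$, where $c>0$ and $\hat\lambda<c/(e^c-1+c)$ are fixed, then $D=O(n)$.*

Proof: Consider a state with $Z=z\le n-1$. Put $\xi=Fq\beta_z$ and $\beta^*=\max_j\beta_j$. We establish four inequalities.

1) Let $u_v=\beta_Z$ if $v$ is the holder, and $u_v=0$ otherwise. Suppose that $Q_v\ge2$. If $v$ is the holder, then $\mathrm E_x(\sigma_v+\Delta u_v)=s_z-(1-s_z)\beta_z=0$. If $v$ is backlogged, this mean equals $Fqs_z(1+\beta_z)$. In both cases it equals $\xi$. When $Q_v=1$, a success may empty the node, which loses at most $\beta^*$. Every nonempty node therefore satisfies

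$$\mathrm E_x\Delta(Q_v-u_v)\le\lambda-\xi+\beta^*\mathbf 1\{Q_v=1\}\mathrm E_x\sigma_v.\tag{4}$$

2) A slot without a success is followed by a state without a holder. Hence

$$\mathrm E_x\Delta(Q-F)\le\hat\lambda-1+F.\tag{5}$$

3) Let $h=\sum_{0\le j<y}\beta_j$, where $y$ counts the idle nodes together with the holder. Suppose that $q\le\lambda$, so that $\beta_j$ is nonincreasing in $j$.

If there is a holder, a success leaves $h$ unchanged and a collision lowers it by at least $\beta_z$. Thus $\mathrm E_x(\sigma+\Delta h)\le s_z-(1-s_z)\beta_z=0$.

If there is no holder, a success by a backlogged node raises $h$ by $\beta_z$. Such successes contribute $(n-z)qs_z(1+\beta_z)=(n-z)\xi$. A success by an idle node leaves $h$ unchanged. A collision involving $k$ idle nodes lowers $h$ by at least $k\beta_{z-1}$. Each idle node therefore contributes at most $\lambda s_{z-1}-\lambda(1-s_{z-1})\beta_{z-1}=0$. In all cases,

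$$\mathrm E_x\Delta(Q-h)\ge\hat\lambda-(n-z)\xi\qquad(q\le\lambda).\tag{6}$$

4) Put $A=3\lambda\beta_0$ if $q\le\lambda$, and $A=0$ otherwise. If $q\le\lambda$, then $s_z\ge e^{-1}$ and $s_z/s_0\ge1-z\lambda$, so

$$\beta_0/\beta_z=1+\beta_0(1-s_z/s_0)/s_z\le1+Az.$$

If $q>\lambda$, then $\beta_z\ge\beta_0$. Either way,

$$q\beta_0F\le(1+Az)\xi.\tag{7}$$

Now let $a=1+nA$ and

$$Y_v=a(Q_v-u_v)-A(Q-h)+q\beta_0(Q-F).$$

By (4)–(7), every nonempty node satisfies

$$\mathrm E_x\Delta Y_v\le-\gamma+a\beta^*\mathbf 1\{Q_v=1\}\mathrm E_x\sigma_v,\tag{8}$$

where

$$\gamma=q\beta_0(1-\hat\lambda)-\lambda=\frac{(1+nq\beta_0)(\theta-\hat\lambda)}n>0.$$

Write $Y_v=aQ_v+dQ+w_v$, with $d=q\beta_0-A$ and $|w_v|\le w^*:=(a+nA)\beta^*+q\beta_0$. Define

$$V=\frac a2\sum_vQ_v^2+\frac d2Q^2+\sum_vQ_vw_v.$$

This function is bounded below, because $\sum_vQ_v^2\ge Q^2/n$ and $a/n+d>0$. With $w_v'$ denoting the value of $w_v$ after the slot,

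$$\Delta V=\sum_vQ_v\Delta Y_v+\frac a2\sum_v(\Delta Q_v)^2+\frac d2(\Delta Q)^2+\sum_vw_v'\Delta Q_v.$$

We have $|\Delta Q_v|\le1$, $\mathrm E_x\sum_v|\Delta Q_v|\le2$ and $\mathrm E_x(\Delta Q)^2\le3$. It follows from (8) that in every state, including the empty one,

$$\mathrm E_x\Delta V\le-\gamma Q+C_1,\qquad C_1=a\beta^*+a+\tfrac32|d|+2w^*.$$

The sublevel sets of $Q$ are finite. Foster's criterion and its moment bound [16, Chs. 11 and 14] then give positive recurrence and $\mathrm EQ\le C_1/\gamma$.

If $q=c/n$, then $\beta^*$, $nA$ and $C_1$ remain bounded as $n\to\infty$, while $\gamma\ge(\theta-\hat\lambda)/n$. Hence $D=\mathrm EQ/\hat\lambda=O(n)$. □

Together with Lemma 3, this also corrects the stable region given for $K=1$ in [1]. Expression (3) is decreasing in $q$, so the true region has no positive lower endpoint. The upper endpoint in [1] is $q=c/n$ with $c>1$ and $ce^{-c}=\hat\lambda$. It is unstable for large $n$, since $c/(e^c-1+c)<ce^{-c}$.

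## IV. LARGE RETRANSMISSION FACTOR

For fixed $q>1-p_L$, a network operating at $p_L$ would have offered load $O(1/n)$ by [1, Eq. (6)]. We show that the true offered load tends to 1.

The cause is the mechanism found by Aldous [3]: a short run of collisions can start a jam that fresh arrivals then sustain. We need a finite-population version, uniform in $K$ and explicit in $q$. Put $b=\max\{4,1/q\}$.

**Lemma 4.** *Let $L$ be a positive integer with $b^{4L}\le\ln n$ and $\delta:=L^{-1/2}\le\hat\lambda/300$, and put $\eta=300\delta/\hat\lambda$. Start from any state with $Z\ge\eta n$. With probability at least $1/(\delta n)$, the first $t$ slots contain at most $\delta t$ successes for every $t\le n$.*

The proof is in Appendix I.

**Theorem 2.** *For $n\ge3$ and any $K$, a stable network satisfies*

$$1-\rho\le\frac{900}{\hat\lambda}\sqrt{\frac{\ln b}{\ln\ln n}},\qquad D\ge\frac n4\ln\frac{\ln\ln n}{\ln b}-\frac n2\ln\frac{900}{\hat\lambda}.\tag{9}$$

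Proof: The second bound follows from the first by Lemma 1. For the first, take $L=\lfloor\ln\ln n/(4\ln b)\rfloor$. If $L=0$ or $L^{-1/2}>\hat\lambda/300$, the right side exceeds 1. We may therefore assume the hypotheses of Lemma 4.

Cover part of the time axis by disjoint *trials*. A trial starts at the first slot, after the preceding trial, that begins with $Z\ge\eta n$. Its length $\tau$ is the least $t\le n$ for which its first $t$ slots contain more than $\delta t$ successes. If there is no such $t$, then $\tau=n$.

A trial contains at most $\delta\tau+1$ successes. By Lemma 4, its expected length given the past is at least $1/\delta$. The trials that start within the first $M$ slots have total length at most $M+n$, so their expected number is at most $\delta(M+n)$. Their expected number of successes is then at most $2\delta(M+n)$. Every slot that begins with $Z\ge\eta n$ lies in a trial. Letting $M\to\infty$ in steady state gives

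$$\Pr\{Z\ge\eta n,\ \sigma=1\}\le2\delta.\tag{10}$$

Let $\Phi=(Z-\lceil\eta n\rceil)^+$. An idle node that receives a packet ceases to be idle unless it succeeds, and a success makes at most one node idle. Counting only the arrivals at $\Phi$ of the idle nodes, we obtain

$$\mathrm E_x\Delta\Phi\le-\lambda\Phi+\mathbf 1\{Z\ge\eta n\}\mathrm E_x\sigma.$$

By (10), $\lambda\mathrm E\Phi\le2\delta$. Consequently,

$$1-\rho=\frac{\mathrm EZ}n\le\eta+\frac1n+\frac{2\delta}{\hat\lambda}\le\frac{303\delta}{\hat\lambda}.$$

Since $L\ge\ln\ln n/(8\ln b)$, the first bound in (9) follows. □

Thus $D/n\to\infty$ whenever $\ln(1/q)=o(\ln\ln n)$. In particular, at any fixed $\hat\lambda<1/2$, binary exponential backoff with its best cutoff phase loses to Geometric Retransmission by an unbounded factor.

## V. SMALL RETRANSMISSION FACTOR

### A. Arbitrary Input Rate

When $q$ is small, a few consecutive collisions already send a packet into a wait of order $n$.

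**Theorem 3.** *Let $k=\min\{K,\lceil\ln n/\ln(1/q)\rceil\}$. Then*

$$D\ge\frac{n(\hat\lambda/5)^k}{2\ln(2/\hat\lambda)+1/2}.$$

Proof: Assume that the network is stable. Let $g_i$ be the mean number of phase-$i$ transmissions per slot, and $c_i$ the mean number of these that collide. Every packet is sent exactly once in phase 0, so $g_0=\hat\lambda$. For $i<K$, the flow into phase $i+1$ is $c_i$ and the flow out is at most $g_{i+1}$. Hence $g_{i+1}\ge c_i$.

Put $\kappa=\hat\lambda/5$. If $Z>n/2$, a transmitting node faces at least $n/4$ other idle nodes, and it collides with probability at least $1-e^{-\hat\lambda/4}\ge\kappa$. If $Z\le n/2$, at most one transmission escapes collision. The latter event has probability at most $2\rho$ by Markov's inequality. Therefore

$$g_{i+1}\ge c_i\ge\kappa(g_i-2\rho).$$

Iterating and using $\kappa\le1/5$ gives $g_k\ge\kappa^k\hat\lambda-\rho/2$. On the other hand, $g_k\le q^kn\rho$. By Lemma 1,

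$$D\ge\frac{n\rho}{\hat\lambda}\ge\frac{n\kappa^k}{nq^k+1/2}.$$

Either $nq^k\le1$, or $k=K$ and Lemma 3 applies. In both cases $nq^k\le2\ln(2/\hat\lambda)$. □

### B. Input Rate at Least 1/2

If every non-holder transmits with small probability, throughput $1/2$ requires the channel to be very quiet part of the time. Lemma 2 converts this into delay.

**Theorem 4.** *Let $\hat\lambda\ge1/2$ and $\epsilon=\max\{q,\lambda\}$. For any $K$,*

$$\max\{1,D/n\}\ge\frac{1-\hat\lambda}{1200}\,\epsilon^{-1/4}.$$

Proof: Assume that $D<\infty$, and put

$$R=\max\{1,D/n\},\qquad g=2\sqrt\epsilon,\qquad y=\frac{1-\hat\lambda}{128R}.$$

If $2g>y$, then $R>(1-\hat\lambda)/(512\sqrt\epsilon)$, which suffices. We therefore assume that $2g\le y\le1/256$.

In a state with a holder, let $s\le e^{-G}$ be the probability that no other node transmits. Define $\varphi=(2s-1)^+/(1-s)$ if there is a holder and $G>g$, and $\varphi=0$ otherwise. Then $0\le\varphi\le1/g$. We bound

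$$\Gamma=\mathrm E_x(2\sigma-1+\Delta\varphi),$$

whose steady-state mean is $2\hat\lambda-1\ge0$ by (2). There are three cases.

1) There is a holder. A success does not increase $\varphi$, and a collision resets it to 0. Hence $\Gamma\le2s-1-(1-s)\varphi$. This is at most 0 if $G>g$, and at most 1 otherwise.

2) There is no holder and $G\le2g$. Then $\Gamma\le-1+G(2+1/g)\le2$.

3) There is no holder and $G>2g$. Put $r=G-\epsilon$, so that $r\ge g$ and $r\ge G/2$. Node $v$ succeeds with probability $a_vs_v$, where $s_v\le e^{-r}$ is the probability that all others are silent. After that success, $\varphi\le(2s_v-1)^+/(1-s_v)$. Since

$$s\left(2+\frac{(2s-1)^+}{1-s}\right)=\max\left\{2s,\frac s{1-s}\right\},$$

we obtain

$$\Gamma\le-1+\max\left\{2Ge^{-r},\frac G{e^r-1}\right\}.$$

The first term of the maximum is at most $2e^{\epsilon-1}<0.9$. For the second, $\epsilon\le r^2/4$ gives

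$$\frac G{e^r-1}\le\frac{1+\epsilon/r}{1+r/2}\le1-\frac r{4+2r}\le1-\frac{\min\{G,1\}}{10}.$$

Thus $\Gamma\le-\min\{G,1\}/10$ in this case.

By (2) and Lemma 2, $\Pr\{F=1,G>y\}\ge1-\hat\lambda-64yR=(1-\hat\lambda)/2$. Averaging the three cases and using Lemma 2 again,

$$0\le2\Pr\{G\le2g\}-\frac y{10}\Pr\{F=1,G>y\}\le512\sqrt\epsilon\,R-\frac{(1-\hat\lambda)^2}{2560R}.$$

The theorem follows, because $512\cdot2560<1200^2$. □

## VI. MINIMUM MEAN DELAY

Let $D^*(n,\hat\lambda)$ be the infimum of $D$ over $0<q<1$ and $1\le K\le\infty$.

**Theorem 5.** *Fix $0<\hat\lambda<1$. There is a constant $C=C(\hat\lambda)$ such that, for all sufficiently large $n$:*

1) *$D^*\ge n^{1-C/\ln\ln n}$;*
2) *if $\hat\lambda<1/2$, then $D^*\le Cn$;*
3) *if $\hat\lambda\ge1/2$, then $D^*\ge\frac15n\ln\ln\ln n$.*

*In particular, $D^*=O(n)$ if and only if $\hat\lambda<1/2$.*

Proof: Unstable networks have $D=\infty$, so only stable ones need be considered.

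1) Let $\alpha=(\hat\lambda/1800)^2$. If $q\ge(\ln n)^{-\alpha}$, then $\ln b\le\alpha\ln\ln n$ for large $n$. Theorem 2 gives $\rho\ge1/2$, and Lemma 1 gives $D\ge n/2$. Otherwise $k\le1+\ln n/(\alpha\ln\ln n)$ in Theorem 3, which yields the bound.

2) Choose $c>0$ so small that $c/(e^c-1+c)>\hat\lambda$, and apply Theorem 1.

3) If $q\le1/\ln\ln n$, then $\epsilon\le1/\ln\ln n$, and Theorem 4 gives $D/n=\Omega((\ln\ln n)^{1/4})$. Otherwise $\ln b\le\ln\ln\ln n$ for large $n$, and Theorem 2 gives $D/n\ge(\frac14-o(1))\ln\ln\ln n$. Both estimates are uniform in $q$ and $K$. □

For a fixed finite cutoff phase, the penalty at $\hat\lambda\ge1/2$ is polynomial. Lemma 3 forces $\epsilon=O(n^{-1/K})$, so Theorem 4 gives $D=\Omega(n^{1+1/(4K)})$.

## VII. CONCLUSIONS

In large homogeneous networks with Bernoulli arrivals, *K*-Exponential Backoff achieves linear mean delay exactly at the fixed input rates below $1/2$. In that range no tuning of $q$ and $K$ improves on Geometric Retransmission by more than a factor $n^{O(1/\ln\ln n)}$. The bounded delay predicted at the desired stable point is not attained in steady state at any fixed positive input rate.

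Two gaps remain. We do not know whether $D=o(n)$ is possible below $1/2$. By Theorems 2 and 3, it would require both $K\to\infty$ and $q\le(\ln n)^{-\Omega(1)}$. We also do not claim that the factor $\ln\ln\ln n$ is sharp at rates of $1/2$ and above.

## APPENDIX I. PROOF OF LEMMA 4

We compare the network with one in which every transmission fails, as in [3] and [4].

Let $m$ be the least integer with $B:=q^{-m}\ge2$. Then $B\le b$. Put $\Lambda=B^L$ and $t_0=\lceil\Lambda^3\rceil$. The hypotheses imply

$$L\ge300^2,\qquad1/\delta\le L\le\Lambda,\qquad n\ge\exp(\Lambda^4),\qquad\eta n\ge24t_0.$$

Choose disjoint sets $I_1$ and $I_2$ of initially idle nodes, each of size at least $\eta n/3$. Number the slots $1,2,\dots$.

*1) Starting the jam.* Let $E$ be the event that, in each of the first $t_0$ slots, exactly two nodes of $I_1$ receive their first packet. On $E$ all these slots are collisions. Given that the requirement has held so far, the number $\ell$ of unused nodes in $I_1$ lies between $\eta n/4$ and $n$. The requirement then holds in the next slot with probability

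$$\binom\ell2\lambda^2(1-\lambda)^{\ell-2}\ge\frac{(75\delta)^2}{4e}\ge\delta^2.$$

Hence $\Pr\{E\}\ge\delta^{2t_0}$.

*2) Shadow packets.* For $v\in I_2$, let the *shadow* of its first packet use the same variables $U_{v,t}$, but treat every transmission as a collision. The real packet follows its shadow until it succeeds. Shadows of different nodes are independent of each other and of $E$.

For $t_0<t\le n$, let $J=\lfloor\log_Bt\rfloor$, and consider the $L$ indices $J-L<j\le J$. They satisfy $t/\Lambda<B^j\le t$, and in particular $B^j\ge8$. Call $v\in I_2$ *$j$-active at $t$* if

- its first packet arrived in a slot $s$ with $B^j/4<t-s\le B^j/2$, and
- its shadow has transmission probability at least $B^{-j}$ in slot $t$.

Since $B\ge2$, no node is $j$-active for two values of $j$.

There are at least $B^j/8$ admissible slots $s$. Each is the slot of the first arrival with probability at least $\lambda/e$. The second condition can fail only if the shadow has transmitted in phase $mj$. That requires $U_{v,s'}\le B^{-j}$ for some $s\le s'<t$, which has probability at most $1/2$. The number of $j$-active nodes is therefore binomial, with mean at least

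$$\frac{\eta n}3\cdot\frac{B^j}8\cdot\frac\lambda e\cdot\frac12\ge2\delta B^j.$$

By Chernoff's bound,

$$\Pr\{\text{fewer than }\delta B^j\text{ nodes are }j\text{-active at }t\mid E\}\le e^{-\delta B^j/4}.\tag{11}$$

*3) Successes under heavy contention.* Let $X_t$ indicate that slot $t$ begins with $H\ge1/(2\delta)$ and contains a success. On $E$ we have $X_t=0$ for $t\le t_0$. For $t>t_0$, (1) bounds the conditional probability of $X_t=1$, given the past, by $2e^{-1/(4\delta)}\le\delta/4$. For any fixed interval of at most $w$ slots, the exponential Markov inequality gives

$$\Pr\Big\{\sum X_s>\delta w\;\Big|\;E\Big\}\le e^{(e-1)\delta w/4-\delta w}\le e^{-\delta w/2}.\tag{12}$$

*4) Sustaining the jam.* Consider the following conditions, for all $t_0<t\le n$ and $J-L<j\le J$:

(a) at least $\delta B^j$ nodes are $j$-active at $t$;

(b) $\sum_{t-B^j/2\le s<t}X_s\le\delta B^j/2$;

(c) $\sum_{s\le t}X_s\le\delta t$.

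By (11) and (12), the probability given $E$ that any of them fails is at most

$$(2L+1)\sum_{t>t_0}e^{-\delta t/(4\Lambda)}\le\frac{12L\Lambda}\delta e^{-\delta t_0/(4\Lambda)}\le12\Lambda^3e^{-\Lambda/4}\le\frac12.$$

Suppose that $E$ and all the conditions hold. We show by induction that $X_t$ is the success indicator of slot $t$ for every $t\le n$. For $t\le t_0$, both are zero.

Let $t>t_0$. A $j$-active node whose packet has already succeeded did so in the interval in (b). By the induction hypothesis, there are at most $\delta B^j/2$ such nodes. By (a), at least $\delta B^j/2$ of the $j$-active nodes still follow their shadows, and they contribute at least $\delta/2$ to $H$. Summing over the $L$ indices gives $H\ge L\delta/2=1/(2\delta)$. Thus $X_t$ is the success indicator of slot $t$, which completes the induction.

Condition (c) now gives the conclusion of the lemma, with probability at least $\delta^{2t_0}/2$. This is at least $1/(\delta n)$, because

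$$(2t_0+1)\ln(1/\delta)+\ln2\le5\Lambda^3\ln\Lambda+1\le\Lambda^4\le\ln n.\quad\square$$

## REFERENCES

[1] T. T. Lee and L. Dai, "Buffered Aloha with K-Exponential Backoff, Part I: Stability and throughput analysis," arXiv:0907.4251, 2009.

[2] L. Dai and T. T. Lee, "Buffered Aloha with K-Exponential Backoff, Part II: Delay analysis," arXiv:0907.4254, 2009.

[3] D. J. Aldous, "Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[4] L. A. Goldberg and J. Lapinskas, "Instability of backoff protocols with arbitrary arrival rates," arXiv:2203.17144, 2022.

[5] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

[6] J. Goodman, A. G. Greenberg, N. Madras and P. March, "Stability of binary exponential backoff," *J. ACM*, vol. 35, 1988.

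[7] H. Al-Ammal, L. A. Goldberg and P. MacKenzie, "An improved stability bound for binary exponential backoff," *Theory Comput. Syst.*, vol. 34, 2001.

[8] J. Håstad, T. Leighton and B. Rogoff, "Analysis of backoff protocols for multiple access channels," *SIAM J. Comput.*, vol. 25, 1996.

[9] P. Raghavan and E. Upfal, "Stochastic contention resolution with short delays," *SIAM J. Comput.*, vol. 28, 1998.

[10] R. T. B. Ma, V. Misra and D. Rubenstein, "An analysis of generalized slotted-Aloha protocols," *IEEE/ACM Trans. Netw.*, vol. 17, 2009.

[11] F. Farhadi and F. Ashtiani, "Stability region of a slotted Aloha network with K-exponential backoff," arXiv:1406.4448, 2014.

[12] L. Barletta and F. Borgonovo, "Stability and instability conditions for slotted Aloha with exponential backoff," arXiv:1702.00991, 2017.

[13] R. Combes, F. Mathieu and T. Bonald, "Exponential backoff: Meta-stability and implicit admission control," arXiv:2609.37073, 2026.

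[14] R. Haji and G. F. Newell, "A relation between stationary queue and waiting time distributions," *J. Appl. Probab.*, vol. 8, 1971.

[15] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *Int. J. Game Theory*, vol. 2, 1973.

[16] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press, 2009.
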